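# A Short Proof of Asymptotic Optimality for an Empirical Bayes Rule Selecting the Best Negative Binomial Population

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (1989) used an antitonic regression followed by an isotonic regression to construct a monotone empirical Bayes rule for selecting the negative binomial population with the largest success probability. He proved that the rule is asymptotically optimal whenever the success probabilities have independent priors on (0,1). We give a short, self-contained proof of this theorem, for the same rule and under the same assumptions. The proof applies one elementary inequality twice and then uses the law of large numbers and dominated convergence.

## 1. INTRODUCTION

Suppose that one of $k$ treatments is to be chosen, and that each is tried until it has failed $r$ times. If such a choice has to be made on many independent occasions, the earlier records carry information about the prior distribution of the success probabilities. The empirical Bayes approach of Robbins (1956, 1964) uses this information to build rules whose risk approaches the Bayes risk, although the prior is unknown.

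Liang (1989) constructed a monotone rule of this kind and proved its asymptotic optimality. The difficulty is that his estimators are isotonic regressions with random weights over a growing range, so the estimate at a fixed point may depend on unreliable ratios far out in the tail. He handled this with recursive minimum and maximum formulas for the regression, a comparison of cumulative sums, two monotonicity lemmas, and an exponential inequality for the empirical distribution function. Upper and lower deviations were treated separately. We know of no other proof for this rule.

The proof below needs none of these tools. The weights of the isotonic regression are exactly the denominators of the ratios being smoothed. When the error is measured in weighted absolute value, the denominators cancel, and the total error is at most twice the $\ell_1$ error of the empirical frequencies. The tail then requires no separate treatment.

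The inequality that we use is known. It is a case of the error reduction property of isotonic regression; see Robertson, Wright and Dykstra (1988, Theorem 1.6.1), and Yang and Barber (2019) for related contraction results. We prove the required case directly from the definition. Jankowski and Wellner (2009) used error reduction in estimating a decreasing probability function, and our first application of it is of the same kind. Jana, Polyanskiy, Teh and Wu (2023) analyzed a related monotone estimator in the Poisson model through its first-order optimality condition and Rademacher complexities. Our closing limit arguments are the standard ones of Scheffé (1947) and Robbins (1964). The contribution of this paper is to join the two regressions by the cancellation just described.

Section 2 sets out the selection problem, and Section 3 describes the rule. The theorem is stated and proved in Section 4.

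## 2. FORMULATION OF THE EMPIRICAL BAYES PROBLEM

Fix integers $k\ge2$ and $r\ge1$. The populations $\pi_1,\dots,\pi_k$ are independent. The success probability $P_i$ of $\pi_i$ has an arbitrary unknown prior $G_i$ on $(0,1)$, and $G=\prod_i G_i$. Given $P_i=p$, the observation $X_i$ has probability function

$$a(x)p^x(1-p)^r,\qquad a(x)=\binom{x+r-1}{r-1}\ge1,\qquad x=0,1,2,\dots.$$

Put

$$h_i(x)=\int p^x(1-p)^r\,dG_i(p),\qquad f_i(x)=a(x)h_i(x),\qquad \varphi_i(x)=\frac{h_i(x+1)}{h_i(x)}. \tag{2.1}$$

Then $f_i$ is the marginal probability function of $X_i$, and $\varphi_i(x)=E[P_i\mid X_i=x]\in(0,1)$. The function $h_i$ is positive and decreasing. The function $\varphi_i$ is nondecreasing, since $h_i(x+1)^2\le h_i(x)h_i(x+2)$ by the Cauchy–Schwarz inequality.

On observing $\mathbf x=(x_1,\dots,x_k)$, a rule $d$ selects $\pi_j$ with probability $d_j(\mathbf x)$. The loss from selecting $\pi_j$ is $\max_iP_i-P_j$. With $f(\mathbf x)=\prod_if_i(x_i)$, the Bayes risk is

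$$r(G,d)=E\big[\max_iP_i\big]-\sum_{\mathbf x}f(\mathbf x)\sum_{j}d_j(\mathbf x)\varphi_j(x_j).$$

Its minimum $r(G)$ is attained by selecting a population for which $\varphi_j(x_j)$ is largest.

An empirical Bayes rule $d_n=(d_{1n},\dots,d_{kn})$ may also use past observations $(X_{1m},\dots,X_{km})$, $m=1,\dots,n$. These are independent copies of $(X_1,\dots,X_k)$, independent of the current stage. Averaging over them gives

$$r(G,d_n)-r(G)=\sum_{\mathbf x}f(\mathbf x)\sum_jE[d_{jn}(\mathbf x)]\Big[\max_i\varphi_i(x_i)-\varphi_j(x_j)\Big]. \tag{2.2}$$

**Definition 2.1.** We call $\{d_n\}$ *asymptotically optimal* relative to $G$ when (2.2) tends to $0$ as $n\to\infty$.

## 3. THE MONOTONE EMPIRICAL BAYES SELECTION RULE

**Definition 3.1.** Let $g$ be a real function on $\{0,\dots,m\}$, and let $w(0),\dots,w(m)$ be positive weights. The *isotonic regression* of $g$ is the nondecreasing function $v$ that minimizes

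$$S(v)=\sum_{y=0}^m w(y)[v(y)-g(y)]^2.$$

The *antitonic regression* is the nonincreasing function that minimizes $S$.

Liang's construction is as follows. For each $i$, let

$$N_{in}=\max_{m\le n}X_{im}-1,\qquad f_{in}(x)=\frac1n\sum_{m=1}^nI\{X_{im}=x\},\qquad h_{in}(x)=\frac{f_{in}(x)}{a(x)}.$$

Let $h^*_{in}$ be the antitonic regression of $h_{in}$ on $\{0,\dots,N_{in}+1\}$ with unit weights, and put

$$\varphi_{in}(x)=\frac{h^*_{in}(x+1)}{h^*_{in}(x)},\qquad 0\le x\le N_{in}. \tag{3.1}$$

Let $\varphi^*_{in}$ be the isotonic regression of $\varphi_{in}$ on $\{0,\dots,N_{in}\}$ with weights $h^*_{in}$. Extend it by $\varphi^*_{in}(x)=\varphi^*_{in}(N_{in})$ for $x>N_{in}$. If $N_{in}=-1$, set $\varphi^*_{in}\equiv0$; this convention plays no part in the proof.

The rule $d_n^*$ selects uniformly at random among the populations for which $\varphi^*_{in}(x_i)$ is largest.

**Remark 3.1.** The values of $h^*_{in}$ on $\{0,\dots,N_{in}+1\}$ are positive, so the construction is well defined. Indeed, the last block on which $h^*_{in}$ is constant can be shifted slightly up or down without violating monotonicity. By minimality, the value on that block is the average of $h_{in}$ over it. This is the smallest value of $h^*_{in}$, and it is positive because $h_{in}(N_{in}+1)>0$.

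## 4. ASYMPTOTIC OPTIMALITY

For $i<j$, write $\Delta_{ij}(x,y)=\varphi_i(x)-\varphi_j(y)$ and

$$r_{ij}(n)=\sum_{x,y\ge0}|\Delta_{ij}(x,y)|\,P\Big\{\Delta_{ij}(x,y)\big[\varphi^*_{in}(x)-\varphi^*_{jn}(y)\big]\le0\Big\}f_i(x)f_j(y). \tag{4.1}$$

These are Liang's pairwise terms, with his two sums written as one and with ties between estimates counted as errors. The rule $d_n^*$ can select a population only if its estimate is at least that of a Bayes choice. Hence (2.2) gives

$$0\le r(G,d_n^*)-r(G)\le\sum_{i<j}r_{ij}(n). \tag{4.2}$$

**Theorem 4.1** (Liang, 1989). *For arbitrary priors $G_1,\dots,G_k$ on $(0,1)$ and all $i<j$, we have $r_{ij}(n)\to0$ as $n\to\infty$. Consequently, $\{d_n^*\}$ is asymptotically optimal relative to $G=\prod_iG_i$.*

The proof uses two deterministic lemmas. The first is the error reduction inequality mentioned in Section 1.

**Lemma 4.1.** *Let $g^*$ be the isotonic regression of $g$ on $\{0,\dots,m\}$ with weights $w$. For every nondecreasing $u$,*

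$$\sum_{y=0}^mw(y)|g^*(y)-u(y)|\le\sum_{y=0}^mw(y)|g(y)-u(y)|.$$

*The same holds for the antitonic regression and nonincreasing $u$.*

**Proof:** Let $s=\operatorname{sgn}(u-g^*)$, with $\operatorname{sgn}0=0$. For small $\varepsilon>0$, the function $g^*+\varepsilon s$ is nondecreasing. Indeed, each strict inequality $g^*(y)<g^*(y+1)$ persists, while $g^*(y)=g^*(y+1)$ implies $s(y)\le s(y+1)$ because $u$ is nondecreasing.

By minimality, the derivative of $S(g^*+\varepsilon s)$ at $\varepsilon=0$ is nonnegative. That is, $\sum ws(g^*-g)\ge0$. Therefore

$$\sum w|u-g^*|=\sum ws(u-g^*)\le\sum ws(u-g)\le\sum w|u-g|.$$

For the antitonic case, replace $g$ and $u$ by $-g$ and $-u$. ∎

**Lemma 4.2.** *Let $\delta_{in}=\sum_{y\ge0}|f_{in}(y)-f_i(y)|$. For every integer $x\ge0$ with $\delta_{in}<h_i(x+1)$,*

$$|\varphi^*_{in}(x)-\varphi_i(x)|\le\frac{2\delta_{in}}{h_i(x)-\delta_{in}}.$$

**Proof:** We drop the subscript $i$ and write $N=N_{in}$. Since $a\ge1$, we have $\sum_y|h_n(y)-h(y)|\le\delta_n$. In particular $h_n(x+1)>0$, so $x\le N$.

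Put $e=h_n^*-h$. As $h$ is decreasing, Lemma 4.1 gives

$$\sum_{y=0}^{N+1}|e(y)|\le\delta_n. \tag{4.3}$$

As $\varphi$ is nondecreasing, a second application of Lemma 4.1, now with weights $h_n^*$, gives

$$\begin{aligned}
h_n^*(x)\,|\varphi_n^*(x)-\varphi(x)|
&\le\sum_{y=0}^Nh_n^*(y)\,|\varphi_n(y)-\varphi(y)|\\
&=\sum_{y=0}^N|h_n^*(y+1)-\varphi(y)h_n^*(y)|\\
&=\sum_{y=0}^N|e(y+1)-\varphi(y)e(y)|\ \le\ 2\delta_n.
\end{aligned}$$

The two equalities use (3.1) and $h(y+1)=\varphi(y)h(y)$, respectively. The last inequality uses (4.3) and $0<\varphi<1$. Finally, (4.3) shows that $h_n^*(x)\ge h(x)-\delta_n>0$, and the lemma follows. ∎

**Proof of Theorem 4.1**

By the strong law of large numbers, almost surely $f_{in}(y)\to f_i(y)$ for all $i$ and $y$. Since $f_{in}$ and $f_i$ both sum to $1$,

$$\delta_{in}=2\sum_{y\ge0}\big[f_i(y)-f_{in}(y)\big]^+.$$

The summands are bounded by $f_i(y)$, so $\delta_{in}\to0$ almost surely by dominated convergence. Lemma 4.2 then shows that, almost surely, $\varphi^*_{in}(x)\to\varphi_i(x)$ for all $i$ and $x$.

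It follows that the probability in (4.1) tends to $0$ whenever $\Delta_{ij}(x,y)\ne0$. The terms with $\Delta_{ij}(x,y)=0$ vanish. Every term is at most $f_i(x)f_j(y)$, so dominated convergence gives $r_{ij}(n)\to0$. Asymptotic optimality follows from (4.2). ∎
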